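\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\Lng}{\mathcal{L}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\SMLD}{\mathbb{SMLD}}
\newcommand{\SPALD}{\mathbb{SPALD}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DF}{\mathsf{DEF}}
\newcommand{\df}{\mathsf{def}}
\newcommand{\eqG}{\equiv_\Gamma}

\title{How to Define without a Word to Spare:\\
A Short Completeness Proof for\\
Public Announcement Logic with Boolean Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gattinger and Wang extended Public Announcement Logic (PAL) with an operator for equivalence by definition and proved their axiomatization weakly complete.
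We give a short, self-contained proof of this theorem for the same language, models and axioms.
It rests on one observation: if a finite set of letters is minimal among those which can express a given vocabulary, then it expresses each meaning in only one way.
This replaces the merging of definitions, the substitution trees and the use of K\H{o}nig's Lemma in the original proof.
The axiom of occurrence substitution is never used and is therefore redundant.
\end{abstract}

\section{Introduction}

Imagine a lexicographer who wants to explain all the words of a small language using a list of basic ones.
She could take each word, expand its definition, expand the words in the result, and so on.
She would then have to show that this comes to an end, and that different expansions fit together.
But there is a lazier method.
She puts \emph{every} word on the list and crosses words out for as long as the remaining ones can still express everything.
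When she stops, no word on the list can be explained by the others.

This paper applies the lazy method to \emph{PAL with Boolean Definitions}, which Gattinger and Wang~\cite{GW} introduced to separate knowing that a proposition is true from knowing what it means.
In their models each world defines every letter by a boolean formula over self-evident letters.
The formula $P\equiv Q$ says that $P$ and $Q$ become the same string when these definitions are filled in.
Their main theorem is the weak completeness of a proof system $\SPALD$ for this logic.

The difficulty is to read off definitions from a maximally consistent set, which only tells us which formulas are equivalent.
The proof in~\cite{GW} follows the first method of our lexicographer.
It merges equivalent formulas into longer and longer ones, arranges the substitutions involved in a tree, and applies K\H{o}nig's Lemma to show that over a finite vocabulary each letter has finitely many equivalents.
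It then selects the lexicographically first among the longest equivalents and verifies that this selection commutes with the connectives.
We know of no other published proof.

Here we choose the self-evident letters first, as a minimal set that can express the whole vocabulary.
Two different formulas over these letters cannot be equivalent, because a place where they differ would show us a letter to cross out.
Hence every formula has \emph{exactly one} equivalent over the chosen letters, and this is its definition.
This argument, our Lemma~\ref{lem:basis}, takes the place of Lemmas 1, 2, 3 and 5 of~\cite{GW} and of all the auxiliary notions they involve.

The ingredients come from earlier work.
The pattern and non-circularity axioms of~\cite{GW} are, for the signature $\{\lnot,\land\}$, Mal'cev's axioms for locally free algebras~\cite{Malcev}; see~\cite{CJKS} for a recent treatment.
Logic programmers know them as Clark's equality theory~\cite{Clark}.
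In algebraic terms, Lemma~\ref{lem:basis} is the classical fact that a finitely generated algebra satisfying these axioms is free.
Our proof of it combines the variable elimination step of unification~\cite{Robinson,MM} with the textbook argument that a minimal spanning set is a basis.
The canonical model method~\cite{BRV} and the elimination of announcements~\cite{Plaza,WC} are standard and also frame the proof in~\cite{GW}.
Our contribution is to build the canonical definitions from a minimal set of letters.
No algebraic result and no lemma of~\cite{GW} is assumed: we only take for granted Lindenbaum's Lemma and the elementary properties of maximally consistent sets.

Sections~\ref{sec:pal} and~\ref{sec:ax} recall the logic and check soundness.
Section~\ref{sec:comp} contains the completeness proof, and Section~\ref{sec:count} recovers the finiteness lemma of~\cite{GW} from it.

\section{PAL with Boolean Definitions}\label{sec:pal}

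\subsection{Language, Models, Semantics}

All notions in this section are those of~\cite{GW}.
Fix a countable set $\Prop$ of letters and a finite set $I$ of agents.

\begin{definition}[Language]
With $p\in\Prop$ and $i\in I$, the boolean formulas $P\in\Lng_B$ and the formulas $\phi\in\Lng$ are generated by
\begin{align*}
P &::= p \mid \lnot P \mid (P\land P),\\
\phi &::= p \mid (P\equiv P) \mid \lnot\phi \mid (\phi\land\phi) \mid \Box_i\phi \mid [\phi]\phi .
\end{align*}
The connectives $\lor$, $\to$ and $\lra$ are the usual abbreviations, and $P\not\equiv Q$ stands for $\lnot(P\equiv Q)$.
A formula is \emph{static} if it contains no announcement operator.
It is \emph{over} $X\subseteq\Prop$ if all its letters are in $X$.
We write $\Lng_B(X)$ for the set of boolean formulas over $X$.
\end{definition}

A \emph{substitution} is a map $d\colon\Prop\to\Lng_B$.
It extends to $\Lng_B$ by $d(\lnot P)=\lnot d(P)$ and $d((P\land Q))=(d(P)\land d(Q))$.
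Between formulas, $=$ always means syntactic identity.

\begin{definition}[Models]
A \emph{model} $\M=(W,R,V,\DF)$ has a non-empty set $W$ of worlds, a relation $R_i\subseteq W\times W$ for each $i\in I$, and for each world $w$ a valuation $V_w\colon\Prop\to\{0,1\}$ and a substitution $\DF_w$.
We extend $V_w$ to $\Lng_B$ by the truth tables and write $\df_w$ for the extension of $\DF_w$.
The following must hold for all $w\in W$, $P,Q\in\Lng_B$ and $p,q\in\Prop$.
\begin{itemize}
\item[(M1)] $\df_w(P)=\df_w(Q)$ implies $V_w(P)=V_w(Q)$.
\item[(M2)] $\DF_w(p)=p$ whenever $p$ occurs in $\DF_w(q)$.
\end{itemize}
A letter $p$ with $\DF_w(p)=p$ is \emph{self-evident} at $w$.
\end{definition}

\begin{definition}[Semantics]
Negation and conjunction are classical, and
\[\begin{array}{lcl}
\M,w\vDash p &\iff& V_w(p)=1,\\
\M,w\vDash P\equiv Q &\iff& \df_w(P)=\df_w(Q),\\
\M,w\vDash \Box_i\phi &\iff& \M,v\vDash\phi \text{ for all $v$ with } wR_iv,\\
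\M,w\vDash [\phi]\psi &\iff& \M,w\nvDash\phi \text{ or } \M^\phi,w\vDash\psi.
\end{array}\]
Here $\M^\phi$ is $\M$ restricted to the worlds satisfying $\phi$.
It is a model whenever it is non-empty, because (M1) and (M2) concern one world at a time.
A formula is \emph{valid} if it holds at all worlds of all models.
\end{definition}

\subsection{An Example}

\begin{example}[Choosing what is self-evident]\label{ex:choice}
Let $\Prop=\{p,q,r,s\}$.
Take a single world $w$ where exactly the letters $q$ and $r$ are true, with
\[ \DF_w(q)=\DF_w(r)=q,\qquad \DF_w(s)=\lnot q,\qquad \DF_w(p)=(q\land\lnot q). \]
Then $p\equiv(r\land s)$ holds at $w$, while $p\equiv(s\land r)$ does not.
Writing $r$ for $q$ on all right-hand sides gives another model which satisfies the same formulas.
So the true formulas need not determine the self-evident letters, and a canonical model has to choose them.
\end{example}

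\section{Axiomatization}\label{sec:ax}

\begin{definition}[Axioms and Rules~\cite{GW}]
The system $\SPALD$ has the rules of modus ponens and necessitation for each $\Box_i$.
Its axioms are the propositional tautologies, the $K$ axiom $\Box_i(\phi\to\psi)\to(\Box_i\phi\to\Box_i\psi)$, the \emph{definition axioms}
\[\begin{array}{ll}
\text{Reflexivity} & P\equiv P\\
\text{Symmetry} & (P\equiv Q)\to(Q\equiv P)\\
\text{Transitivity} & ((P\equiv Q)\land(Q\equiv R))\to(P\equiv R)\\
\text{Equivalence} & (P\equiv Q)\to(P\lra Q)\\
\text{Occurrence substitution} & ((p\equiv Q)\land(R\equiv S))\to(R\equiv S')\\
\text{Pattern }\lnot & (\lnot P\equiv\lnot Q)\lra(P\equiv Q)\\
\text{Pattern }\land & ((P\land Q)\equiv(R\land S))\lra((P\equiv R)\land(Q\equiv S))\\
\text{Mismatch} & \lnot P\not\equiv(Q\land R)\\
\text{Non-circularity} & p\not\equiv P\quad\text{if $p$ occurs in $P$ and $P\neq p$}
\end{array}\]
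where $S'$ is $S$ with one occurrence of $p$ replaced by $Q$, and the \emph{reduction axioms}
\[\begin{array}{rcl}
{[\phi]}\alpha &\lra& (\phi\to\alpha)\qquad\text{for $\alpha$ of the form $p$ or $P\equiv Q$}\\
{[\phi]}\lnot\psi &\lra& (\phi\to\lnot[\phi]\psi)\\
{[\phi]}(\psi\land\chi) &\lra& ([\phi]\psi\land[\phi]\chi)\\
{[\phi]}\Box_i\psi &\lra& (\phi\to\Box_i(\phi\to[\phi]\psi))\\
{[\phi]}[\psi]\chi &\lra& [\phi\land[\phi]\psi]\chi .
\end{array}\]
Omitting the reduction axioms gives the system $\SMLD$.
\end{definition}

We allow only static formulas in $\SMLD$-derivations.
Completeness under this convention implies completeness without it.

\begin{theorem}[Soundness~\cite{GW}]\label{thm:sound}
Every theorem of $\SPALD$ is valid.
\end{theorem}
\begin{proof}
Tautologies, $K$ and the rules are sound as in any Kripke semantics.
Reflexivity, symmetry and transitivity are properties of $=$, and the equivalence axiom is (M1).
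The pattern and mismatch axioms hold because $\df_w$ commutes with the connectives.
For the same reason $\df_w(p)=\df_w(Q)$ implies $\df_w(S)=\df_w(S')$, which gives occurrence substitution.
If $p$ occurs in $P\neq p$, then $\df_w(p)$ is a proper subformula of $\df_w(P)$, which gives non-circularity.

Where $\phi$ is false, both sides of each reduction axiom are true.
Where $\phi$ is true, the first axiom holds because restriction keeps $V_w$ and $\DF_w$, and the next two are immediate.
The fourth holds because the successors of a world in $\M^\phi$ are those of its successors in $\M$ which satisfy $\phi$ in $\M$.
The last holds because $(\M^\phi)^\psi=\M^{\phi\land[\phi]\psi}$.
\end{proof}

\section{Completeness}\label{sec:comp}

As observed in~\cite{GW}, the set $\{p_n\equiv(p_{n+1}\land p_{n+2})\mid n\in\mathbb{N}\}$ is consistent but has no model, so strong completeness fails for infinite $\Prop$.
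For weak completeness we fix a \emph{finite} set $X\subseteq\Prop$, which will be the set of letters of the formula to be refuted.

By an \emph{MCS} we mean a maximally $\SMLD$-consistent set of static formulas over all of $\Prop$.
Recall that every consistent set extends to an MCS, and that an MCS contains all theorems, is closed under modus ponens, and respects the truth tables for $\lnot$ and $\land$~\cite[Section~4.2]{BRV}.

For an MCS $\Gamma$, write $P\eqG Q$ if $(P\equiv Q)\in\Gamma$, and in this case call $P$ and $Q$ \emph{$\Gamma$-equivalent}.
The first three definition axioms make this an equivalence relation.
Moreover, for any substitution $d$,
\begin{equation}\label{eq:subst}
\text{if } d(p)\eqG p \text{ for all } p\in\Prop, \text{ then } d(P)\eqG P \text{ for all } P\in\Lng_B .
\end{equation}
This is an induction on $P$ whose two steps are the pattern axioms, read from right to left.

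The next lemma is the heart of the proof.

\begin{lemma}[Basis Lemma]\label{lem:basis}
For every MCS $\Gamma$ there is a set $A\subseteq X$ such that each formula in $\Lng_B(X)$ is $\Gamma$-equivalent to exactly one formula in $\Lng_B(A)$.
\end{lemma}
\begin{proof}
Call $A\subseteq X$ \emph{sufficient} if each formula in $\Lng_B(X)$ is $\Gamma$-equivalent to at least one formula in $\Lng_B(A)$.
Since $X$ is sufficient and finite, there is an inclusion-minimal sufficient set $A$.

For uniqueness, suppose there are distinct $P,Q\in\Lng_B(A)$ with $P\eqG Q$, and take such a pair of least total length.
If neither is a letter, then by mismatch and symmetry they have the same main connective.
By the pattern axioms their corresponding immediate subformulas are $\Gamma$-equivalent.
At least one of these pairs consists of distinct formulas, and it is a shorter counterexample.

So we may assume that $P$ is a letter $p\in A$.
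By non-circularity $p$ does not occur in $Q$.
Hence substituting $Q$ for $p$ turns each formula in $\Lng_B(A)$ into a formula in $\Lng_B(A\setminus\{p\})$, and by~\eqref{eq:subst} the two are $\Gamma$-equivalent.
Thus $A\setminus\{p\}$ is sufficient, contradicting the minimality of $A$.
\end{proof}

\begin{example}
Let $\Gamma$ consist of the static formulas true in Example~\ref{ex:choice}, and let $X=\{p,q,r,s\}$.
The minimal sufficient sets are $\{q\}$ and $\{r\}$.
They correspond to the two models we found there.
\end{example}

\begin{definition}[Canonical Model]
For each MCS $\Gamma$ fix a set $A_\Gamma$ as in Lemma~\ref{lem:basis}.
Define $\M_X=(W,R,V,\DF)$ by:
\begin{itemize}
\item $W$ is the set of all MCSs;
\item $\Gamma R_i\Delta$ iff $\psi\in\Delta$ whenever $\Box_i\psi\in\Gamma$;
\item $V_\Gamma(p)=1$ iff $p\in\Gamma$;
\item $\DF_\Gamma(p)$ is the unique $\Gamma$-equivalent of $p$ in $\Lng_B(A_\Gamma)$ if $p\in X$, and is $p$ otherwise.
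\end{itemize}
\end{definition}

From~\eqref{eq:subst} we get at once
\begin{equation}\label{eq:def}
\df_\Gamma(P)\eqG P\qquad\text{for all } P\in\Lng_B .
\end{equation}

\begin{lemma}\label{lem:model}
$\M_X$ is a model.
\end{lemma}
\begin{proof}
By soundness $\SMLD$ is consistent, so $W\neq\emptyset$.

For (M1), let $\df_\Gamma(P)=\df_\Gamma(Q)$.
Then $P\eqG Q$ by~\eqref{eq:def}, so the equivalence axiom gives $P\in\Gamma$ iff $Q\in\Gamma$.
As $\Gamma$ respects the truth tables, this means $V_\Gamma(P)=V_\Gamma(Q)$.

For (M2), a letter $p$ occurring in some $\DF_\Gamma(q)$ is either outside $X$ or in $A_\Gamma$.
We have $\DF_\Gamma(p)=p$ by definition in the first case and by uniqueness in the second.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
If $\phi$ is a static formula over $X$ and $\Gamma$ is an MCS, then $\M_X,\Gamma\vDash\phi$ iff $\phi\in\Gamma$.
\end{lemma}
\begin{proof}
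We use induction on $\phi$.
The cases of letters, $\lnot$ and $\land$ are immediate.

Let $\phi$ be $P\equiv Q$.
The formulas $\df_\Gamma(P)$ and $\df_\Gamma(Q)$ lie in $\Lng_B(A_\Gamma)$, so~\eqref{eq:def} and the uniqueness in Lemma~\ref{lem:basis} give
\[ P\eqG Q \iff \df_\Gamma(P)\eqG\df_\Gamma(Q) \iff \df_\Gamma(P)=\df_\Gamma(Q). \]

Let $\phi$ be $\Box_i\psi$.
If $\Box_i\psi\in\Gamma$, then every $R_i$-successor of $\Gamma$ contains $\psi$.
If $\Box_i\psi\notin\Gamma$, then $\{\chi\mid\Box_i\chi\in\Gamma\}\cup\{\lnot\psi\}$ is consistent.
Otherwise some formula $\chi_1\to(\dots\to(\chi_n\to\psi))$ with $n\geq 0$ and all $\Box_i\chi_k\in\Gamma$ would be a theorem, and necessitation and $K$ would put $\Box_i\psi$ in $\Gamma$.
Any MCS extending this set is an $R_i$-successor of $\Gamma$ which omits $\psi$.
In both cases the induction hypothesis finishes the argument.
\end{proof}

It remains to eliminate announcements.
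This step is standard, but it depends on which axioms and rules are available~\cite{WC}, so we include it.

\begin{lemma}[Reduction]\label{lem:red}
For each $\psi\in\Lng$ there is a static $\psi'$ such that $\SPALD$ proves $\psi\lra\psi'$.
\end{lemma}
\begin{proof}
Call $\psi$ \emph{reducible} if it has such a $\psi'$.
The reducible formulas include the static ones.
They are closed under provable equivalence, under $\lnot$ and $\land$, and, by $K$ and necessitation, under $\Box_i$.
We show by structural induction on $\psi$:
\begin{center}
$\psi$ is reducible, and so is $[\phi]\psi$ for every reducible $\phi$.
\end{center}
Suppose first that $\psi$ is not of the form $[\chi]\xi$.
Then $\psi$ is reducible by the closure properties and the induction hypothesis.
So is $[\phi]\psi$, since the right side of its reduction axiom is built with $\lnot$, $\land$ and $\Box_i$ from $\phi$, static formulas, and formulas $[\phi]\chi$ with $\chi$ an immediate subformula of $\psi$.

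Now let $\psi=[\chi]\xi$.
By the hypothesis for $\chi$, both $\chi$ and $\phi\land[\phi]\chi$ are reducible.
By the hypothesis for $\xi$, so are $[\chi]\xi$ and $[\phi\land[\phi]\chi]\xi$.
The former is $\psi$, and the latter is equivalent to $[\phi]\psi$ by the last reduction axiom.
\end{proof}

We have now arrived at the main theorem of~\cite{GW}.

\begin{theorem}[Weak Completeness]\label{thm:comp}
Every valid static formula is provable in $\SMLD$, and every valid formula of $\Lng$ is provable in $\SPALD$.
\end{theorem}
\begin{proof}
Let $\phi$ be static and not provable in $\SMLD$, and let $X$ be its set of letters.
Some MCS $\Gamma$ contains $\lnot\phi$.
By Lemmas~\ref{lem:model} and~\ref{lem:truth}, $\M_X$ is a model in which $\phi$ fails at $\Gamma$.
This proves the first claim.

Next let $\phi\in\Lng$ be valid and take $\phi'$ from Lemma~\ref{lem:red}.
By Theorem~\ref{thm:sound} also $\phi'$ is valid, so $\SMLD$ proves it.
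Thus $\SPALD$ proves both $\phi'$ and $\phi\lra\phi'$, and hence $\phi$.
\end{proof}

No step of this section used occurrence substitution.
The same proof therefore shows completeness of the systems without that axiom.
As its instances are valid, we obtain the following.

\begin{corollary}
Occurrence substitution is derivable from the other axioms and rules of $\SMLD$.
\end{corollary}

\section{Counting the Definitions}\label{sec:count}

The central step of the original proof is that over a finite vocabulary each letter has finitely many equivalents~\cite[Lemma~1]{GW}.
Gattinger and Wang obtain this from K\H{o}nig's Lemma and suggest Kruskal's Theorem as an alternative.
We did not need this fact, but it now follows without either.

\begin{corollary}
Let $X\subseteq\Prop$ be finite and let $\Gamma$ be an MCS.
Each $P\in\Lng_B(X)$ has only finitely many $\Gamma$-equivalents in $\Lng_B(X)$.
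\end{corollary}
\begin{proof}
Any such equivalent $Q$ satisfies $\df_\Gamma(Q)=\df_\Gamma(P)$ by Lemma~\ref{lem:truth}.
Substitutions never shorten a formula, so $Q$ is no longer than $\df_\Gamma(P)$.
Only finitely many boolean formulas over $X$ obey this bound.
\end{proof}

\section{Conclusion and Future Work}

We proved the weak completeness theorem of Gattinger and Wang by choosing, at each world of the canonical model, a minimal set of letters in which the relevant finite vocabulary can be expressed.
The existence of equivalents over this set provides the definitions.
Their uniqueness provides both condition (M2) and the case for $\equiv$ in the Truth Lemma.

Lemma~\ref{lem:basis} involves neither the modalities nor the truth tables.
It treats $\lnot$ and $\land$ as mere constructors, as in the theory of term algebras~\cite{Malcev,CJKS}.
This suggests trying the same method on the modal definitions proposed in~\cite{GW}.
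Their operator for knowing \emph{the} definition seems to need a further idea: it compares definitions across worlds, so the sets $A_\Gamma$ could no longer be chosen independently of each other.

\end{document}
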